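# Probability of success of the convergent unlearning algorithm: thresholds and limit laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that the unlearning algorithm of Plakhov & Semenov (1994) succeeds for $p$ patterns on $N$ neurons. For every pattern set we find the best possible constants in the theorem of Semenov & Shuvalova (1995) on certain success and certain failure. As $N\to\infty$, the probability tends to a step at unlearning strength $N/p$ if and only if the largest eigenvalue of the Hebb matrix is $o(p)$. We identify all other limits on this scale. When the step occurs and $p/N$ stays below a constant less than one, we give a formula for the probability whose error vanishes uniformly in the strength. For unbiased random patterns with $p\to\infty$ and $p/N$ tending to a finite limit, the transition follows an explicit Gumbel law.

## 1 INTRODUCTION

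Unlearning was proposed as a way of improving a Hebbian memory without presenting the patterns again (Hopfield et al, 1983). A version with a convergence proof is due to Plakhov & Semenov (1994). It can turn the Hebb matrix into the projector onto the patterns, but it destroys the memory if run too strongly. Our subject is the probability of each outcome.

The algorithm starts from the Hebb matrix of arbitrary patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$,

$$J^{(0)}=J^H=N^{-1}\sum_{\mu=1}^p\xi^\mu\xi^{\mu T}.$$

At step $m=0,1,\dots$ it draws an independent uniform state $S_m\in\{\pm1\}^N$ and sets

$$J^{(m+1)}=J^{(m)}-\varepsilon N^{-1}h_mh_m^T,\qquad h_m=J^{(m)}S_m, \tag{1}$$

where $\varepsilon>0$ is the unlearning strength. Let $s$ be the dimension of the span $\mathcal L$ of the patterns, and put $\Delta_m=1-\varepsilon N^{-1}S_m^TJ^{(m)}S_m$. Three cases are distinguished (see Semenov & Shuvalova, 1995):

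$(A)$ All $\Delta_m$ are positive. The rescaled matrix tends to the projector onto $\mathcal L$.

$(B)$ No $\Delta_m$ is negative, but some vanish. Only a proper subspace of $\mathcal L$ survives.

$(C)$ Some $\Delta_m$ is negative. Positive semidefiniteness is lost and the memory breaks down.

We define $P_A,P_B,P_C$ by these sign conditions, with the patterns fixed. The descriptions of the limits serve only to interpret our results.

Plakhov & Semenov (1994) proved that $P_A=1$ for $\varepsilon<1/\lambda_{\max}$, where $\lambda_{\max}$ is the largest eigenvalue of $J^H$. The Proposition of Semenov & Shuvalova (1995) gives $P_A=1$ for $\varepsilon<\varepsilon_1=1/p$ and $P_C=1$ for $\varepsilon>\varepsilon_2=1/\gamma$, where $\gamma$ is the least nonzero value of $N^{-1}S^TJ^HS$. For unbiased random patterns, they inferred a step of $P_A$ at $\varepsilon=N/p$ from simulations and a self-averaging argument, without proof. Fachechi et al (2019) later obtained a critical strength for a deterministic variant of (1). We know of no proof that locates the transition of the random algorithm.

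In this paper we first find the optimal $\varepsilon_1$ and $\varepsilon_2$, and bound the probabilities between them. We then prove that the step at $N/p$ occurs exactly when $\lambda_{\max}=o(p)$, and find the limit otherwise. Our main result, Proposition 4, determines $P_A$ inside the step, provided that the off-diagonal entries of $J^H$ carry a fixed fraction of its squared norm. For unbiased random patterns with $p\to\infty$ and finite limiting load, it places the transition at $\varepsilon p/N\approx1-\sqrt{2\log p/p}$, with width of order $(p\log p)^{-1/2}$.

## 2 PROBABILITIES OF THE LIMITING BEHAVIOURS FOR A FIXED PATTERN SET

Associate with a state $S$ its overlap vector $v(S)=N^{-1}(\xi^1\cdot S,\dots,\xi^p\cdot S)$, so that $|v(S)|^2=N^{-1}S^TJ^HS$. Let $\Gamma=\max_S|v(S)|^2$.

Starting from $U_0=\{0\}$, build subspaces $U_1,\dots,U_s$ as follows. Among the overlap vectors outside $U_{k-1}$ choose one nearest to $U_{k-1}$. Call its squared distance $d_k$, and adjoin it to obtain $U_k$. Put $\gamma_*=\max_kd_k$.

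**Proposition 1.** *For every pattern set:*

*(i) $P_A=1$ if and only if $\varepsilon<1/\Gamma$;*

*(ii) $P_A>0$ if and only if $\varepsilon<1/\gamma_*$;*

*(iii) $P_C=1$ if $\varepsilon>1/\gamma_*$.*

Thus $\varepsilon_1=1/\Gamma$ and $\varepsilon_2=1/\gamma_*$ are the optimal constants. We have $\Gamma\le\lambda_{\max}\le p$ and $\gamma_*\ge d_1=\gamma$. For example, $\gamma_*=4\gamma$ for two patterns that agree at an odd number of sites and differ at a positive even number.

It is convenient to rescale before giving the proof. With $M_m=\varepsilon N^{-1}J^{(m)}$, iteration (1) becomes

$$M_{m+1}=M_m-M_mS_mS_m^TM_m,\qquad q_m:=S_m^TM_mS_m=1-\Delta_m. \tag{2}$$

If $M_m\succeq0$, then $M_{m+1}=M_m^{1/2}(I-zz^T)M_m^{1/2}$ with $|z|^2=q_m$. Hence $0\preceq M_{m+1}\preceq M_m$ when $q_m\le1$, and the rank is preserved when $q_m<1$. Let $\tau=\inf\{m:q_m\ge1\}$. Then

$$P_A=\Pr(\tau=\infty),\qquad P_B\le\Pr(\tau<\infty,\ q_\tau=1). \tag{3}$$

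*Proof.* If $\varepsilon\Gamma<1$, induction gives $q_m\le S_m^TM_0S_m<1$ for all $m$. Otherwise $q_0\ge1$ with positive probability. This proves (i).

Put $v_m=\sqrt\varepsilon\,v(S_m)$ and

$$G_0=I,\qquad G_{m+1}=G_m-G_mv_mv_m^TG_m. \tag{4}$$

By induction, $S^TM_mS'=\varepsilon\,v(S)^TG_mv(S')$, so $q_m=v_m^TG_mv_m$. As above, $G_m\succeq0$ until some $q_m$ exceeds one.

Choose $k$ with $d_k=\gamma_*$. Almost surely there is a first $m$ with $v_m\notin U_{k-1}$. At that step $G_m$ is symmetric and acts as the identity on $U_{k-1}^\perp$. Unless case $(C)$ has already occurred,

$$q_m\ge\operatorname{dist}(v_m,U_{k-1})^2\ge\varepsilon\gamma_*.$$

This proves (iii) and the necessity in (ii).

Now let $\varepsilon\gamma_*<1$. Suppose that one vector $v$ is used repeatedly in (4), starting from $G\succeq0$ with $0<v^TGv<1$. The values of $q$ follow $q\mapsto q(1-q)$ and decrease to zero. Every update is a multiple of $Gvv^TG$, so the matrices tend to

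$$G-Gvv^TG/(v^TGv).$$

This expression is continuous in $G$. If $G$ is the projector onto $U_{k-1}^\perp$ and $v$ is $\sqrt\varepsilon$ times the $k$th chosen overlap vector, then $v^TGv=\varepsilon d_k\in(0,1)$, and the expression is the projector onto $U_k^\perp$.

By induction on $k$, some finite sequence of states, with all $q_m<1$, brings $G_m$ as close as desired to the projector onto $U_s^\perp$. We can therefore reach $\max_SS^TM_mS<1$, after which failure is impossible. That finite sequence has positive probability. ∎

To estimate the probabilities between these constants, introduce

$$t=\varepsilon p/N,\qquad R=J^H/p,\qquad\omega=\|R\|,$$

where $\|\cdot\|$ is the Frobenius norm. Then $M_0=tR$, $\operatorname{Tr}R=1$ and $R_{ii}=1/N$. The quantity

$$\omega^2=p^{-2}\sum_{\mu,\nu}(N^{-1}\xi^\mu\cdot\xi^\nu)^2 \tag{5}$$

is the mean square overlap of the patterns. If $\rho_1\ge\rho_2\ge\dots$ are the eigenvalues of $R$, then

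$$1/N\le1/s\le\omega^2\le\rho_1\le\omega\le1.$$

In particular, $\omega\to0$ is equivalent to $\lambda_{\max}=o(p)$. In this section and the next, $c$ and $C$ are positive absolute constants that may change from line to line.

**Proposition 2.** *For every pattern set,*

$$1-P_A\le\frac C{1-t}\exp\Big(-c\,\frac{1-t}{t\omega}\Big)\quad(t<1),\qquad 1-P_C\le C\exp\Big(-c\,\frac{t-1}{t\omega}\Big)\quad(t>1).$$

Throughout, $x$ is a uniform sign vector independent of the algorithm, $\mathcal F_m$ is generated by $S_0,\dots,S_{m-1}$, and $\|\cdot\|_\nu$ is the $L^\nu$ norm. We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013): for symmetric $Y$ and $z\ge0$,

$$\Pr(|x^TYx-\operatorname{Tr}Y|\ge z)\le2\exp\Big(-c\min\Big\{\frac{z^2}{\|Y\|^2},\frac z{\|Y\|_{\rm op}}\Big\}\Big)\le Ce^{-cz/\|Y\|}. \tag{6}$$

For $Y\succeq0$, direct expansion and (6) give, respectively,

$$\mathbf E(x^TYx)^2\le3(\operatorname{Tr}Y)^2,\qquad\|x^TYx\|_\nu\le C_\nu\operatorname{Tr}Y. \tag{7}$$

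*Proof.* The second bound follows from $1-P_C\le\Pr(q_0\le1)$ and (6).

Put $T_m=\operatorname{Tr}M_m$ and $V_m=\|M_m\|^2$. The decrement $T_k-T_{k+1}=S_k^TM_k^2S_k$ has conditional mean $V_k$. By (7) and the Paley–Zygmund inequality, it is at least $V_k/2$ with conditional probability at least $1/12$.

Let $\mathcal E_m\in\mathcal F_m$ be the event that this happens for at least $m/24$ of the indices $k<m$. Azuma's inequality gives $\Pr(\mathcal E_m^c)\le e^{-cm}$. Since $V_k$ is nonincreasing up to time $\tau$, for every $t>0$ we have

$$0\le T_m\le t-mV_m/48\qquad\text{on }\mathcal E_m\cap\{\tau\ge m\}. \tag{8}$$

Let $\delta=1-t>0$. On $\{\tau\ge m\}$ the ratio $(1-T_m)/\sqrt{V_m}$ is at least $\delta/(t\omega)$. If $\mathcal E_m$ also holds, then (8) and the arithmetic–geometric mean inequality show that it is at least $c\sqrt{\delta m}$ as well. Apply (6) conditionally on $\mathcal F_m$, separately on $\mathcal E_m$ and its complement. Since $m\ge\sqrt{\delta m}$, we obtain

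$$\Pr(\tau=m)\le C\exp\Big(-\frac{c\delta}{t\omega}-c\sqrt{\delta m}\Big). \tag{9}$$

Summation over $m$ proves the first bound. ∎

## 3 LIMITING PROBABILITIES FOR LARGE NETWORKS

Consider any sequence of pattern sets with $N\to\infty$. After passing to a subsequence, we may assume that

$$\rho_i\to r_i\quad\text{for every }i\ge1. \tag{10}$$

Put $r_0=1-\sum_{i\ge1}r_i\ge0$. Given independent standard Gaussians $g_{ij}$, define for $j,k\ge0$

$$a^{(0)}_{jk}=t\Big(r_0\delta_{jk}+\sum_{i\ge1}r_ig_{ij}g_{ik}\Big),\qquad a^{(m+1)}_{jk}=a^{(m)}_{jk}-a^{(m)}_{jm}a^{(m)}_{mk},$$

and let $F(t)=\Pr(a^{(m)}_{mm}<1\text{ for all }m)$.

**Proposition 3.** *Assume (10), and keep $t=\varepsilon p/N$ fixed.*

*(i) If $r_1=0$, then $P_A\to1$ for $t<1$ and $P_C\to1$ for $t>1$.*

*(ii) If $r_1>0$, then $P_A\to F(t)$ and $P_B\to0$. Moreover, $F(t)<1$ for every $t>0$, and $F(t)\to1$ as $t\to0$.*

*Consequently, an arbitrary sequence of pattern sets with $N\to\infty$ obeys the step law in (i) if and only if $\lambda_{\max}=o(p)$.*

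*Proof.* Part (i) follows from Proposition 2. For (ii), we first treat finitely many steps. Let $e_i$ be orthonormal eigenvectors of $R$, and write

$$S_j^TRS_k=\sum_i\rho_i(e_i\cdot S_j)(e_i\cdot S_k).$$

The sum over $i>K$ has mean $\delta_{jk}(1-\sum_{i\le K}\rho_i)$ and variance at most $2\sum_{i>K}\rho_i^2\le2/K$. A term with $i\le K$ and $r_i=0$ tends to zero in $L^1$. If $r_i>0$, the inequality $\rho_i(e_i)_l^2\le R_{ll}=1/N$ shows that the coordinates of $e_i$ tend to zero uniformly. By Lindeberg's theorem, the corresponding products $e_i\cdot S_j$ converge jointly to independent standard Gaussians.

Letting $N\to\infty$ and then $K\to\infty$, we find that $(S_j^TM_0S_k)$ converges to $(a^{(0)}_{jk})$ in finite-dimensional distributions. By (2), the array $(S_j^TM_mS_k)$ obeys the same recursion as $(a^{(m)}_{jk})$. Hence $(q_m)$ converges in the same sense to $(a^{(m)}_{mm})$.

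Next we exclude atoms at the threshold. We have $a^{(m)}_{mm}=tr_0+v_m^TG_mv_m$, where $G_m$ is given by (4) with the vectors $v_m=(\sqrt{tr_i}\,g_{im})_{i\ge1}\in\ell^2$. If $a^{(k)}_{kk}<1$ for all $k<m$, then $G_m$ is positive definite. On this event $a^{(m)}_{mm}$ is a quadratic polynomial in $g_{1m}$ with positive leading coefficient, so it equals one with probability zero. Writing $\tau_\infty=\inf\{m:a^{(m)}_{mm}\ge1\}$, we conclude that for each $m$,

$$\Pr(\tau=m)\to\Pr(\tau_\infty=m),\qquad\Pr(\tau=m,\ q_m=1)\to0. \tag{11}$$

If $tr_0\ge1$, then $\tau_\infty=0$ almost surely, and (11) gives the required limits. If $tr_0<1$, choose $K$ and $\delta>0$ such that $t\sum_{i>K}\rho_i\le1-2\delta$ for all large $N$. On the event in (8), $V_m\le48t/m$, and the $i$th eigenvalue of $M_m$ is at most $\min(\sqrt{V_m},t\rho_i)$. Therefore

$$T_m\le K\sqrt{48t/m}+1-2\delta\le1-\delta$$

for all $m$ beyond a bound independent of $N$. For these $m$, (6) gives

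$$\Pr(\tau=m)\le e^{-cm}+Ce^{-c\delta\sqrt{m/t}}.$$

We may thus sum (11) by dominated convergence, obtaining $P_A\to F(t)$ and $P_B\to0$.

Finally, $F(t)<1$ because $a^{(0)}_{00}$ is unbounded, and $F(t)\to1$ as $t\to0$ by Proposition 2. The last assertion follows by taking subsequences. ∎

As an example, let the pattern entries be independent with mean $b\ne0$, and let $p,N\to\infty$. A $p\times N$ matrix with independent, centred, uniformly bounded entries has operator norm $O(\sqrt N+\sqrt p)$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). Hence $\rho_1\to b^2$ and $\rho_2\to0$ in probability. The limit of $P_A$ is then

$$F(t)=\Pr\big(z_mg_m^2<1-t(1-b^2)\text{ for all }m\big),\qquad z_0=tb^2,\quad z_{m+1}=z_m(1-z_mg_m^2),$$

with independent standard Gaussians $g_m$. Thus any fixed bias removes the step.

## 4 PROBABILITIES INSIDE THE CRITICAL WINDOW

In this section we assume, for a fixed $\beta>0$, that

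$$N\omega^2\ge1+\beta, \tag{12}$$

and constants may depend on $\beta$. Since $\omega^2\ge1/s$, this condition holds for every pattern set with $p\le N/(1+\beta)$, whatever its correlations. It ensures that

$$\sigma^2:=\operatorname{Var}(x^TRx)=2(\omega^2-1/N)$$

is of the same order as $\omega^2$. Define

$$\Phi_j(M)=M(I+jM)^{-1},\qquad\bar f_m=\Pr\big(x^T\Phi_m(M_0)x\ge1\big),\qquad\Lambda=\sum_{m\ge0}\bar f_m.$$

Up to scale, the matrices $\Phi_m(M_0)$ are those of Dotsenko et al (1991). They are known as the continuous-time limit of unlearning (see Fachechi et al, 2019). We show that they also determine the probability of failure, although $\varepsilon$ is not small.

**Proposition 4.** *For every pattern set satisfying (12) and every $\varepsilon>0$,*

$$|P_A-e^{-\Lambda}|+P_B\le C\omega^{1/200},$$

*where $C$ depends only on $\beta$.*

Obtaining a Poisson law from sums of conditional probabilities is a classical idea (Freedman, 1974). Here these probabilities concern rare states, so an absolute error bound at each step is too crude. Instead, for each rare state we count the steps at which drawing it would cause failure.

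We need one preliminary estimate. Consider a multilinear quadratic form in independent signs with variance one. If the squared coefficients involving each variable sum to at most $\iota$, then replacing the signs by standard Gaussians changes its distribution function by at most $C\iota^{1/16}$ (Mossel et al, 2010, Theorem 2.1). A Gaussian quadratic polynomial of variance one lies in a given interval of length $\eta$ with probability at most $C\sqrt\eta$ (Carbery & Wright, 2001).

For $X=(x^TRx-1)/\sigma$, the $i$th sum of squared coefficients is at most $4(R^2)_{ii}/\sigma^2\le4\omega/(N\sigma^2)\le C\omega$. Hence

$$\sup_z\Pr(z\le X\le z+\eta)\le C(\sqrt\eta+\omega^{1/16}). \tag{13}$$

*Proof.* We may assume that $\omega$ is smaller than any given constant depending on $\beta$. Put

$$\zeta=\omega^{1/64},\qquad L=\log(1/\omega),\qquad m_*=\lceil L^3/\omega\rceil.$$

Modify (2) by omitting the update whenever $q_m\ge1$. This changes neither $\tau$ nor $q_\tau$, and it makes $0\preceq M_{m+1}\preceq M_m$ hold at all times. Write

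$$Q_m=x^TM_mx,\qquad\bar Q_m=x^T\Phi_m(M_0)x,\qquad f_m=\Pr(Q_m\ge1\mid\mathcal F_m).$$

These three sequences are nonincreasing. Given $\mathcal F_m$, the variables $q_m$ and $Q_m$ have the same law. We distinguish two cases according to the size of $f_0=\bar f_0$.

*Case 1: $f_0\ge\zeta^2$.* We show that $P_A$, $P_B$ and $e^{-\Lambda}$ are all at most $C\zeta$. By (6), $t\ge1/2$. For $t>2$, Proposition 2 bounds $P_A+P_B$, while $\Lambda$ is at least its value at $t=2$, where also $f_0\ge\zeta^2$. It suffices to treat $1/2\le t\le2$.

Let $n=\lceil\zeta^{-3}\rceil$. Both $\mathbf E(Q_0-Q_n)$ and $\mathbf E(Q_0-\bar Q_n)$ are at most $n\|M_0\|^2\le4n\omega^2$. By (13) and Markov's inequality,

$$\Pr(Q_n\le1\le Q_0)\le\Pr(1\le Q_0\le1+\omega\zeta^8)+4n\omega\zeta^{-8}\le C\zeta^4.$$

The same holds with $\bar Q_n$ in place of $Q_n$. It follows that $\mathbf E(f_0-f_n)\le C\zeta^4$, that $\Pr(q_m=1)\le C\zeta^4$ for $m\le n$, and that $\bar f_n\ge f_0/2$. Therefore

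$$P_A\le\Pr(\tau\ge n)\le(1-f_0/2)^n+\Pr(f_n<f_0/2)\le C\zeta^2,$$

$$P_B\le Cn\zeta^4+\Pr(\tau\ge n)\le C\zeta,\qquad\Lambda\ge nf_0/2\ge1/(2\zeta).$$

*Case 2: $f_0<\zeta^2$.* The argument has four steps.

*Step 1: late failures.* The variable $X$ has mean zero, variance one and, by (6), bounded fourth moment. Thus $\Pr(X\ge c)\ge c$. Since $Q_0=t(1+\sigma X)$ and $f_0$ is small, we must have $1-t\ge c\omega$.

Working with eigenvalues gives

$$\operatorname{Tr}\Phi_m(M_0)\le t-m\|\Phi_m(M_0)\|^2.$$

This is a deterministic version of (8), so the bound (9) also holds for $\bar f_m$. Summing yields

$$\Pr(m_*\le\tau<\infty)+\sum_{m\ge m_*}\bar f_m\le C\omega^{-1}e^{-cL^{3/2}}\le C\omega. \tag{14}$$

*Step 2: comparison for one state.* Fix $x$ with $Q_0\ge1$, and let $D=|M_0x|^2>0$. Fix $m\le m_*$, and interpolate between $Z_0=\bar Q_m$ and $Z_m=Q_m$ by

$$Z_k=x^T\Phi_{m-k}(M_k)x.$$

For $k<m$ put

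$$j=m-k-1,\qquad W=\Phi_j(M_k),\qquad w=Wx,\qquad\theta=jS_k^TM_kWS_k.$$

The identity $\Phi_{j+1}(M_k)=W-W(I+W)^{-1}W$ and the Sherman–Morrison formula give

$$Z_{k+1}-Z_k=w^T(I+W)^{-1}w-\mathbf 1_{\{q_k<1\}}\frac{(w\cdot S_k)^2}{1-\theta}. \tag{15}$$

Since $0\preceq W\preceq M_k\preceq\omega I$, the first term lies between $(1-\omega)|w|^2$ and $|w|^2$.

For the second term, note that $0\le\theta\le q_k\,j\omega/(1+j\omega)$ and $\theta\le m_*S_k^TM_k^2S_k$. On $\{q_k<1\}$ these imply

$$0\le\frac1{1-\theta}-1\le(1+m_*\omega)\,m_*S_k^TM_k^2S_k.$$

By (7), the right side has conditional $L^\nu$ norm at most $C_\nu L^6\omega$. The variable $(w\cdot S_k)^2$ has conditional mean $|w|^2$. By Cauchy–Schwarz and (7), the event $\{q_k\ge1\}$ contributes at most $\sqrt{3f_0}\,|w|^2$ to this mean. Hence, for every fixed $\nu\ge2$,

$$\big|\mathbf E(Z_{k+1}-Z_k\mid\mathcal F_k)\big|\le C\zeta|w|^2,\qquad\mathbf E\big(|Z_{k+1}-Z_k|^\nu\mid\mathcal F_k\big)\le C_\nu|w|^{2\nu}. \tag{16}$$

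We now bound $|w|$ in terms of $D$. Since $0\preceq M_0-W\preceq\omega I$ and $x^TWx\ge Z_k$,

$$|(M_0-W)x|^2\le\omega(Q_0-Z_k).$$

Also $Q_0-Z_0\le mD$. Consequently

$$|w|^2\le2D+2\omega(mD+|Z_k-Z_0|)\le CL^3D+2\omega|Z_k-Z_0|. \tag{17}$$

Let $\psi=\max_{k\le m}\|Z_k-Z_0\|_\nu$, which is finite, and put $b_m=\zeta m+1/\zeta\ge\sqrt m$. Martingale differences $Y_k$ satisfy $\|\sum Y_k\|_\nu\le C_\nu(\sum\|Y_k\|_\nu^2)^{1/2}$ (Burkholder, 1973). Splitting the increments (15) into conditional means and martingale differences, we get from (16) and (17)

$$\psi\le C_\nu b_m(L^3D+\omega\psi).$$

Take $\nu=1024$. Since $\omega b_m\le CL^3\zeta$ is small, the last term can be absorbed, and $\psi\le CL^3Db_m$. With $K=\zeta^{-1/4}=\omega^{-1/256}$, Markov's inequality gives

$$\Pr\big(|Q_m-\bar Q_m|>KDb_m\,\big|\,x\big)\le(CL^3/K)^{1024}\le C\omega^3. \tag{18}$$

*Step 3: counting the doubtful steps.* Fix $n\le m_*$. Let $\ell=\ell(x)$ be the number of $m<n$ with $\bar Q_m\ge1$, so that

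$$\mathbf E\ell=\Lambda_n:=\sum_{m<n}\bar f_m.$$

For $x$ as in Step 2, call an index $m<n$ *doubtful* if $|\bar Q_m-1|\le KDb_m$. At any other index, $Q_m-1$ and $\bar Q_m-1$ are nonzero and have the same sign, outside the event in (18).

For $m<m_*$,

$$\bar Q_m-\bar Q_{m+1}=x^TM_0^2(I+mM_0)^{-1}(I+(m+1)M_0)^{-1}x\ge\frac D{(1+m_*\omega)^2}\ge\frac DK.$$

Thus $|\bar Q_m-1|\ge(|m-\ell|-1)D/K$ for $m<n$. A doubtful index therefore satisfies

$$|m-\ell|\le1+K^2b_m=1+\zeta^{1/2}m+\zeta^{-3/2}.$$

Using $m\le\ell+|m-\ell|$, we see that there are at most $C(\zeta^{1/2}\ell+\zeta^{-3/2})$ doubtful indices.

Now average over $x$. States with $Q_0<1$ have $Q_m<1$ and $\bar Q_m<1$ at all times. The remaining states have total probability $f_0<\zeta^2$. Hence

$$\sum_{m<n}\big(\mathbf E|f_m-\bar f_m|+\Pr(q_m=1)\big)\le C\big(\zeta^{1/2}\Lambda_n+\zeta^{-3/2}f_0+m_*\omega^3\big)\le C\zeta^{1/2}(1+\Lambda_n). \tag{19}$$

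*Step 4: the survival probability.* Let $n$ be the first index with $\Lambda_n\ge L$, or $n=m_*$ if there is none up to $m_*$. Then $\Lambda_n\le L+1$. Iterate the identity

$$\Pr(\tau\ge m+1)=(1-\bar f_m)\Pr(\tau\ge m)+\mathbf E\big[\mathbf 1_{\{\tau\ge m\}}(\bar f_m-f_m)\big].$$

The product $\prod_{m<n}(1-\bar f_m)$ differs from $e^{-\Lambda_n}$ by at most $\sum_{m<n}\bar f_m^2\le\zeta^2\Lambda_n$. So (19) yields

$$|\Pr(\tau\ge n)-e^{-\Lambda_n}|+\Pr(\tau<n,\ q_\tau=1)\le C\zeta^{1/2}L. \tag{20}$$

If $\Lambda_n\ge L$, then $e^{-\Lambda}\le e^{-\Lambda_n}\le\omega$, and (20) bounds both $P_A$ and $P_B$ by $C\zeta^{1/2}L$. Otherwise $n=m_*$, and we combine (20) with (14) and (3). In either case the total error is at most $C\omega^{1/128}L\le C\omega^{1/200}$. ∎

The sum $\Lambda$ can be evaluated when the largest eigenvalue of $R$ is small compared with its Frobenius norm.

**Proposition 5.** *Consider pattern sets satisfying (12) with a fixed $\beta$, for which*

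$$\omega\to0,\qquad(\rho_1/\omega)\log^{3/2}(1/\omega)\to0.$$

*Put $u_0=\sqrt{2\log(\sigma/\omega^2)}$ and fix $y\in\mathbf R$. If*

$$\frac N{\varepsilon p}=1+\sigma u,\qquad u=u_0+\frac{y-\log(\sqrt{2\pi}\,u_0^2)+o(1)}{u_0},$$

*then $P_A\to\exp(-e^{-y})$ and $P_B\to0$.*

We use Theorem 3.4 of Fang & Koike (2023), in the numbering of the arXiv version. If $Y$ is symmetric with zero diagonal, $\operatorname{Var}(x^TYx)=1$ and $\chi=\|Y\|_{\rm op}$, then for a standard Gaussian $g$,

$$\Big|\frac{\Pr(x^TYx>z)}{\Pr(g>z)}-1\Big|\le C(1+z)(|\log\chi|+z^2)\chi,\qquad0\le z\le\chi^{-1/3}. \tag{21}$$

*Proof.* By Proposition 4, it suffices to show that $\Lambda\to e^{-y}$. We keep the notation of its proof and put $\kappa=\rho_1/\omega$. Here $u\sim\sqrt{2L}$, $t\to1$ and $Q_0-1=t\sigma(X-u)$. In particular $f_0\to0$, and (14) applies.

Call $x$ *regular* if

$$X\le C_1\sqrt L\qquad\text{and}\qquad|x^TR^2x-\omega^2|\le\omega^2/\sqrt L.$$

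We have $\|R^2\|\le\kappa\omega^2$ and $\|R^2\|_{\rm op}=\kappa^2\omega^2$. So by (6), for a large constant $C_1$, irregular states have probability at most $\omega^4$. Their contribution to $\Lambda$ is at most $m_*\omega^4+C\omega$ by (14). Their contribution to $\mathbf E(X-u)_+$ is at most $\omega^2$ by Cauchy–Schwarz.

For a regular state with $Q_0\ge1$, we have $D=(1+o(1))\omega^2$ and

$$Q_0-mD\le\bar Q_m\le Q_0-\frac{mD}{1+m\rho_1}.$$

Moreover $\rho_1(Q_0-1)/D\le C\kappa\sqrt L\to0$. The number of $m\ge0$ with $\bar Q_m\ge1$ is therefore $(1+o(1))(Q_0-1)/D+O(1)$, uniformly over these states. Averaging gives

$$\Lambda=(1+o(1))\frac\sigma{\omega^2}\,\mathbf E(X-u)_++o(1).$$

Apply (21) to $Y=(R-I/N)/\sigma$, for which $\chi\le C\kappa$. The relative error tends to zero uniformly on $[u,C_1\sqrt L]$. Integrating the tail, we obtain

$$\mathbf E(X-u)_+=(1+o(1))\frac{e^{-u^2/2}}{\sqrt{2\pi}\,u^2}+O(\omega^2)=(1+o(1))\frac{\omega^2}\sigma e^{-y}.$$

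Hence $\Lambda\to e^{-y}$. ∎

We finish with the pattern statistics for which the step was originally predicted.

**Corollary.** *Let the pattern entries be independent unbiased signs, with $p\to\infty$ and $p/N\to\alpha\in[0,\infty)$. For fixed $y\in\mathbf R$ let*

$$\varepsilon=\frac Np\left[1-\sqrt{\frac{2\log p}p}+\sqrt{\frac2{p\log p}}\Big(\log\big((1+\alpha)\sqrt\pi\,\log p\big)-y\Big)\right].$$

*Then $P_A\to\exp(-e^{-y})$, $P_B\to0$ and $P_C\to1-\exp(-e^{-y})$, in probability over the patterns and hence also on average.*

*Proof.* The squared overlaps in (5) with $\mu<\nu$ are pairwise independent, with mean $1/N$ and variance at most $2/N^2$. Writing $O_P$ for bounds in probability, we get

$$\omega^2=\frac1p+\frac1N+O_P\Big(\frac1{pN}\Big),\qquad\sigma^2=\frac2p\big(1+O_P(1/N)\big).$$

Thus (12) holds with $\beta=1/(2+2\alpha)$, with probability tending to one. The operator norm bound quoted in Section 3 gives $\rho_1/\omega=O_P(p^{-1/2})$. Also

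$$u_0^2=\log p+2\log\frac{\sqrt2}{1+\alpha}+o_P(1).$$

For the stated $\varepsilon$,

$$u=\sqrt{\log p}+\frac{y-\log((1+\alpha)\sqrt\pi\,\log p)+o_P(1)}{\sqrt{\log p}},$$

which is the form required in Proposition 5. Applying that proposition along almost surely convergent subsequences completes the proof. ∎

## 5 CONCLUSION

We have found the optimal constants for certain success and certain failure of unlearning, and the limiting probabilities at fixed $\varepsilon p/N$ away from a step. The step at $N/p$ occurs exactly when the mean square overlap of the patterns vanishes. Under condition (12) its profile is $e^{-\Lambda}$, which is a Gumbel law for unbiased random patterns with $p\to\infty$ and finite limiting load. The exponent $1/200$ has not been optimized, and we do not prove the much faster decay of $P_B$ suggested for random patterns by Semenov & Shuvalova (1995).

### References

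Burkholder, D.L. (1973) Distribution function inequalities for martingales. *Ann. Probab.* **1**:19-42.

Carbery, A. & Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Math. Res. Lett.* **8**:233-248.

Dotsenko, V.S., Yarunin, N.D. & Dorotheyev, E.A. (1991) Statistical mechanics of Hopfield-like neural networks with modified interactions. *J. Phys. A* **24**:2419-2429.

Fachechi, A., Agliari, E. & Barra, A. (2019) Dreaming neural networks: forgetting spurious memories and reinforcing pure ones. *Neural Networks* **112**:24-40.

Fang, X. & Koike, Y. (2023) From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab.* **28**. arXiv:2205.13307.

Freedman, D. (1974) The Poisson approximation for dependent events. *Ann. Probab.* **2**:256-269.

Hopfield, J.J., Feinstein, D.I. & Palmer, R.G. (1983) "Unlearning" has a stabilizing effect in collective memories. *Nature* **304**:158-159.

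Mossel, E., O'Donnell, R. & Oleszkiewicz, K. (2010) Noise stability of functions with low influences: invariance and optimality. *Ann. Math.* **171**:295-341.

Plakhov, A.Yu. & Semenov, S.A. (1994) Neural networks: iterative unlearning algorithm converging to the projector rule matrix. *J. Phys. I France* **4**:253-260.

Rudelson, M. & Vershynin, R. (2013) Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Semenov, S.A. & Shuvalova, I.B. (1995) Some results on convergent unlearning algorithm. *Advances in Neural Information Processing Systems* **8**:358-364.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge: Cambridge University Press.
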